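# A Near-Tight Lower Bound for Derivative-Free Structured $\mathcal H_\infty$ Control in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Keivan, Dullerud, Seiler and Hu showed that $O((n_un_y)^{3/2}\delta^{-1}\epsilon^{-4})$ evaluations of the closed-loop $\mathcal H_\infty$ norm suffice to find a $(\delta,\epsilon)$-stationary static output-feedback gain of size $n_u\times n_y$. We determine how far this count can be reduced for large gains and plants of unrestricted order. Normalize the initial cost bound and the Lipschitz constant to one. Let $\delta,\epsilon$ be small, $\min\{n_u,n_y\}\ge\epsilon^{-2}$ and $\max\{n_u,n_y\}\ge\epsilon^{-10}$. We prove that every randomized algorithm needs
$$\widetilde\Omega\Big(\frac{n_u+n_y}{\epsilon^3\max\{\delta,\epsilon\}}\Big)$$
evaluations to find such a point with cost at most $50$. This holds for every positive error tolerance of the evaluations, however small, and for costs that are $1$-weakly convex on the relevant sublevel set. For such costs and sufficiently accurate evaluations, we give an algorithm that matches the bound up to logarithmic factors.

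## 1 Introduction

Policy optimization designs a controller by searching directly over its parameters. For structured $\mathcal H_\infty$ synthesis this search is nonconvex and nonsmooth [2], and without a model it relies on estimates of the cost. Guo et al. [1] gave the first complexity analysis of this setting. Write $d=n_un_y$, let $J_0$ bound the initial cost, and let $L$ be a Lipschitz constant on a sublevel set. Their method finds a $(\delta,\epsilon)$-stationary point with
$$O\big(d^{3/2}J_0L^3\delta^{-1}\epsilon^{-4}\big)\tag{1}$$
evaluations. They conjectured that further properties of the cost would give a better rate, and left the optimal rate open.

Lower bounds for general Lipschitz functions do not settle this question, for two reasons.

- The gradient of an $\mathcal H_\infty$ cost has rank at most two, so most hard functions are not control costs.
- A hard instance must come from a plant, and its cost must be regular on an entire sublevel set.

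We make two contributions.

1. *Lower bound.* For small $\delta,\epsilon$, sufficiently large gain matrices and any positive oracle tolerance, randomized algorithms need
$$\widetilde\Omega\Big((n_u+n_y)\frac{L^2}{\epsilon^2}\min\Big\{\frac{J_0}{\delta\epsilon},\frac{L^2}{\epsilon^2}\Big\}\Big)$$
evaluations to find a $(\delta,\epsilon)$-stationary point of cost at most $50J_0$ (Theorem 3.4). The plant order is unrestricted. This is our main result.
2. *Upper bound.* With a sufficiently accurate oracle, $O((n_u+n_y)J_0L^2\delta^{-1}\epsilon^{-3})$ evaluations suffice. If the weak convexity constant is $O(L^2/J_0)$, the other branch of the minimum is also attained up to logarithms (Theorem 3.3).

**More on related work.** Kornowski and Shamir [3] obtained $O(d\delta^{-1}\epsilon^{-3})$ for general Lipschitz functions. Matching lower bounds for stochastic values appear in [4, 5]. For noiseless values, Xia and Yuan [5] prove $\Omega(d\delta^{-1}\epsilon^{-1})$ when $\delta\gtrsim\epsilon$. Kornowski [6] proves $\Omega(\delta^{-1}\epsilon^{-3})$ for zero-respecting first-order methods. None of these lower bounds concerns control costs. Weak convexity of the $\mathcal H_\infty$ cost is due to [7], and the $\epsilon^{-4}$ first-order complexity of weakly convex problems is studied in [8, 9]. Wang and Tang [10] give a zeroth-order method for state feedback whose complexity is linear in $d$.

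We borrow several ideas. Hidden chains follow [11], and the division into costly stages is in the spirit of [5, 6]. Lemma 4.4 adapts the posterior-mean method of Zhang, Zhang, Qi and Lin [12]. The upper bound combines the descent scheme of [13, 14] with low-rank gradient recovery, which Allen et al. [15] use for smooth matrix functions.

## 2 Preliminaries and Problem Formulation

### 2.1 Notation

Put $m=n_u+n_y$ and $t_+=\max\{t,0\}$. The closed Frobenius ball of radius $r$ around $K$ is $\mathbb B_r(K)$, and $X_i$ is row $i$ of $X$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal, and a tilde hides logarithmic factors. A function $f$ is $\rho$-weakly convex if $f+\frac\rho2\|\cdot\|_F^2$ is convex.

### 2.2 Static output feedback $\mathcal H_\infty$ control

As in [1], a *plant* is a system $x_{t+1}=Ax_t+Bu_t+w_t$, $y_t=Cx_t$, with $C$ of full row rank and weights $Q,R\succ0$. The policy is $u_t=-Ky_t$. On the set $\mathcal K$ of gains for which $A-BKC$ is Schur stable, the cost is
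$$J(K)=\sup_{\omega}\sigma_{\max}\big((Q+C^{\mathsf T}K^{\mathsf T}RKC)^{1/2}(e^{\mathrm i\omega}I-A+BKC)^{-1}\big).$$
We set $J=\infty$ off $\mathcal K$. A gain $K$ is *$(\delta,\epsilon)$-stationary* if some convex combination of Clarke subgradients at points of $\mathbb B_\delta(K)$ has Frobenius norm at most $\epsilon$.

### 2.3 Problem formulation

**Definition 2.1.** The class $\mathcal P(J_0,L,\rho)$ consists of plants of any order, each with a given gain $K^0$ satisfying $J(K^0)\le J_0$, such that $J$ is $L$-Lipschitz and $\rho$-weakly convex on every convex subset of $\mathcal S=\{J<100J_0\}$.

Every plant with a stabilizing gain lies in such a class [1, 7]. The cost is continuous and coercive [1, Proposition 3.1 and Lemma 3.2]. Following rays from $K$ therefore gives
$$J(K)\le50J_0\ \Longrightarrow\ \mathbb B_{40J_0/L}(K)\subset\mathcal S.\tag{2}$$

A *$\kappa$-oracle* is a function $\hat J$ with $|\hat J-J|\le\kappa$ on $\mathcal K$ and $\hat J=\infty$ elsewhere. This is the inexact oracle of [1, Section 4.2].

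An algorithm is any measurable randomized rule. It knows $K^0$ and the parameters above, and it may query arbitrary gains. It *succeeds* if its output is $(\delta,\epsilon)$-stationary and has cost at most $50J_0$. The analysis in [1] keeps its iterates below the same level.

## 3 Main Results

All proofs are in the supplementary material.

### 3.1 Optimization landscape

The following restriction on $\mathcal H_\infty$ costs is implicit in the subgradient formula of [2].

**Proposition 3.1.** *Wherever $J$ is differentiable, $\operatorname{rank}\nabla J(K)\le2$.*

In the other direction, we identify a large family of functions that are nearly $\mathcal H_\infty$ costs. For $\lambda_1,\lambda_2>0$, a *$(\lambda_1,\lambda_2)$-atom* is a function
$$\frac{|\ell(K)|}{\sqrt{1+\sigma(K)^2}},\qquad \ell(K)=\ell_0+p^{\mathsf T}Kl,\quad\sigma(K)=\sigma_0+p^{\mathsf T}Kq,$$
with real data satisfying $\|p\|=1$, $\|l\|\le\lambda_1$ and $\|q\|\le\lambda_2$.

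**Lemma 3.2.** *Let $f$ be a continuous pointwise supremum of $(\lambda_1,\lambda_2)$-atoms. For all $\gamma,\iota,\bar r>0$ there is a plant such that:*

*(i) every $K\in\mathbb B_{\bar r}(0)$ is stabilizing and satisfies $|J(K)-f(K)|\le\iota$;*

*(ii) on convex subsets of $\{J<\gamma\}$, the cost is $2(\lambda_1+\gamma\lambda_2)$-Lipschitz and $3\lambda_2(\lambda_1+\gamma\lambda_2)$-weakly convex.*

*The same holds for the function $K\mapsto f(K^{\mathsf T})$.*

### 3.2 Warm-up: an upper bound

By Proposition 3.1, $O(m)$ finite differences determine a gradient (Lemma A.1). Algorithm 1 uses these estimates in the descent scheme of [13, 14].

**Algorithm 1.** Start from $K=K^0$, $S=0$, $i=0$, and repeat:

1. Put $U=S/\|S\|_F$, or $U=0$ if $S=0$. Put $K'=K-\frac\delta2U$.
2. If $\hat J(K')\le\hat J(K)-\delta\epsilon/16$, set $(K,S,i)\leftarrow(K',0,0)$ and go to step 1.
3. Choose a uniform point of the segment $[K,K']$ and perturb it uniformly in a ball of radius $\varrho=\delta\epsilon/(64L)$. Compute a gradient estimate $\hat G$ there.
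4. Set $(S,i)\leftarrow(S+\hat G,i+1)$. If $\|S\|_F\le i\epsilon/2$, output $K$.

For very small $\delta$ we use a shrinking-radius method instead, described in Section A.3.

**Theorem 3.3.** *Let $\epsilon\le L$, $\delta\le J_0/L$ and $\rho\ge L^2/J_0$. There is $\kappa_0>0$, with $J_0/\kappa_0$ polynomial in $d$, $L/\epsilon$, $J_0/(L\delta)$ and $\rho J_0/L^2$, for which the following holds. Given any $\kappa$-oracle with $0\le\kappa\le\kappa_0$, a randomized algorithm succeeds on every plant in $\mathcal P(J_0,L,\rho)$ with probability at least $0.9$. It queries only stabilizing gains, and the number of queries is*
$$O\Big(m\frac{L^2}{\epsilon^2}\min\Big\{\frac{J_0}{\delta\epsilon},\ \frac{\rho J_0}{\epsilon^2}+\log^3\Big(2+\frac{\epsilon}{\rho\delta}\Big)\Big\}\Big).\tag{3}$$

### 3.3 The lower bound

**Theorem 3.4.** *There is a universal $c>0$ with the following property. Let $\epsilon\le cL$, $\delta\le cJ_0/L$, $\rho\ge L^2/J_0$, $\kappa>0$, and*
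$$\min\{n_u,n_y\}\ge(L/\epsilon)^2,\qquad\max\{n_u,n_y\}\ge(L/\epsilon)^{10}.$$
*Suppose that an algorithm makes at most*
$$N\le\frac{c\,m}{\log^3m}\cdot\frac{L^2}{\epsilon^2}\min\Big\{\frac{J_0}{\delta\epsilon},\frac{L^2}{\epsilon^2}\Big\}\tag{4}$$
*queries. Then there are a plant in $\mathcal P(J_0,L,\rho)$ with $K^0=0$ and a $\kappa$-oracle on which it succeeds with probability at most $0.1$.*

**Tightness:** Assume these hypotheses and $\kappa\le\kappa_0$. If $\delta\ge\epsilon J_0/L^2$, the complexity is $\widetilde\Theta(mJ_0L^2\delta^{-1}\epsilon^{-3})$ for every $\rho\ge L^2/J_0$. So (1) can be improved by the factor $d^{3/2}L/(m\epsilon)$ and, up to logarithms, no further. If $\delta$ is smaller and $\rho=O(L^2/J_0)$, the complexity is $\widetilde\Theta(mL^4\epsilon^{-4})$.

**Role of the control structure:** When $\min\{n_u,n_y\}\gg(L/\epsilon)^2$ and $\delta\ge\epsilon J_0/L^2$, the bound (3) lies below the noiseless lower bound of [5] for general Lipschitz functions. The structure of the cost therefore does help, as conjectured in [1].

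**Scope:** The bound (4) does not weaken as $\kappa\to0$, but the proof does not cover $\kappa=0$. It counts cost evaluations, not trajectory samples. We do not control the order or the conditioning of the hard plants.

## 4 The Hard Instance

### 4.1 Construction

Let $\theta>0$ be a small universal constant. Given integers $k,T,n$ and a number $h\in[1,\sqrt k]$, put
$$\Lambda=\sqrt k,\quad\delta_0=\frac1{2h},\quad r=\frac{\delta_0}\theta,\quad D=\Lambda r,\quad M_0=k\log k.$$
We assume $D\le T\le k$. Note that $D\ge1/(2\theta)$.

Draw the following objects independently:

- unit vectors $a_1,\dots,a_T,b_0,\dots,b_T\in\mathbb R^n$, uniform on the spheres of $2T+1$ disjoint coordinate blocks of size $\lfloor n/(2T+1)\rfloor$;
- vectors $p_1,\dots,p_T$, uniform in $\{\pm1/\Lambda\}^k$;
- vectors $\xi_{sj}\sim\mathcal N(0,\frac knI_n)$ for $s\le T$ and $j\le k$.

Put $v_s=\frac1k\sum_j\xi_{sj}$. Let $\mathcal G$ be the event that, for all $s,t,j$,
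$$\|\xi_{sj}\|\le2\Lambda,\qquad\|v_s\|\le2,\qquad|\langle\xi_{sj},v_t\rangle-\mathbb 1_{s=t}|\le\theta.$$

Partition $K\in\mathbb R^{(k+1)\times2n}$ and define coordinates by
$$K=\begin{bmatrix}z^{\mathsf T}&*\\Y&X\end{bmatrix},\qquad\eta_t=\langle a_t,z\rangle,\qquad\beta_s=\Lambda\langle b_s,z\rangle,\qquad x_s=X^{\mathsf T}p_s,$$
where $Y,X\in\mathbb R^{k\times n}$. Let $M$ and $\mu$ be the largest row norms of $K$ and $X$, respectively. Define
$$\phi(\eta)=\max\{-(\eta+3)-(\eta-1)_+^2,\ -\Lambda(\eta+3)\},\qquad\chi(\eta)=-2(\eta-1)_+^2.$$
We call the two branches of $\phi$ *gentle* and *steep*. The gentle branch can be maximal only if $\eta\ge-3$. For $1\le s\le T$, put
$$\begin{aligned}
V&=\max\{-10T,\ \max_t[\phi(\eta_t)-t]\},\\
V_s&=\max\{-10T,\ \chi(\eta_s)-s,\ \max_{t<s}[\phi(\eta_t)-t-1]\},\\
V_0&=\max\{-10T,\ 3\max_t[\chi(\eta_t)-t]\}.
\end{aligned}$$

A *link* has an index $s$, a carrier $G$ and a port $\alpha$. There are $T+k$ links:

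| Link | Index | Carrier $G$ | Port $\alpha$ |
|---|---|---|---|
| stage $s\le T$ | $s$ | $g_s=\max_j\langle-\xi_{sj},x_s\rangle+\theta\lVert x_s\rVert$ | $\alpha_s=\Lambda p_s^{\mathsf T}Yb_s$ |
| row $i\le k$ | $0$ | $\Lambda(\lVert X_i\rVert-r)$ | $\alpha_{0i}=\Lambda e_i^{\mathsf T}Yb_0$ |

Each link contributes three functions, whose sum does not depend on $\alpha$ or $\beta_s$:
$$P_1=G+\alpha-s,\quad P_2=\beta_s-\alpha-s,\quad P_3=V_s-\beta_s,\qquad P_1+P_2+P_3=G+V_s-2s.\tag{5}$$

The hard function $F$ is the maximum of the following *constituents*:

- the three functions of every link;
- the function $V$;
- the *guards* $\beta_s-4T$ for $0\le s\le T$;
- the *wall* $W=10\Lambda(M-M_0)$.

Then $F(0)=0$ and $F\ge-10T$. On $\mathcal G$, all constituents are $O(\Lambda)$-Lipschitz, since a quadratic branch matters only where its slope is $O(\sqrt T)$.

The design is as follows. The sum $G+V_s$ involves two different combinations of rows, which an atom cannot express, so a link splits it into three parts. To get past stage $s$, an algorithm must align $x_s$ with $v_s$. The earlier terms inside $V_s$ give all later stages a common descent direction, so their gradients cannot average to zero. The row links keep later stages hidden when $X$ is large.

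### 4.2 Geometry and information

**Lemma 4.1.** *On $\mathcal G$, the function $20T+F$ is a supremum of $(O(\Lambda),O(\Lambda/T))$-atoms.*

**Lemma 4.2.** *Let $\theta$ be sufficiently small, let $\mathcal G$ hold, and suppose $-T\le F(K)\le2000T$. Then there is a matrix $E$ with $\|E\|_F=O(\sqrt{\log T})$ such that $F'(K';E)\le-1/7$ for all $K'\in\mathbb B_{\delta_0}(K)$.*

Call $K$ *$t$-typical* if:

(a) $\langle v_t,x_t\rangle\le\theta\|x_t\|$;

(b) the numbers $|\eta_s|$ for $s\ge t$, and $|\alpha_s|,|\beta_s|,|\langle\xi_{sj},x_s\rangle|$ for $s>t$, are at most $M/(8M_0)$;

(c) $\|x_s\|\le h\mu$ for $s>t$.

Define $F_t$ from $F$ by three changes. Delete the links and guards of index greater than $t$. Delete the terms of index at least $t$ from $V$. Replace $\chi(\eta_s)$ by $0$ for $s\ge t$.

Thus $F_t$ depends only on $(a_s,\xi_{s\cdot})_{s<t}$, on $(b_s,p_s)_{s\le t}$, and on the single number $\min_j\langle\xi_{tj},x_t\rangle$.

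**Lemma 4.3.** *If $K$ is $t$-typical, then $F(K)=F_t(K)\ge-t$.*

**Lemma 4.4.** *Let $\xi_1,\dots,\xi_k\sim\mathcal N(0,\frac knI_n)$ be independent, with $k\ge2$ and average $v$. An algorithm adaptively chooses $N$ vectors $x$. For each it observes $\min_j\langle\xi_j,x\rangle$ and the first minimizing index. The probability that some chosen $x$ satisfies $\langle v,x\rangle>\theta\|x\|$ is at most*
$$\frac{32N\log k}{\theta^2nk}+Ne^{-\theta^2n/8}.$$

So each of the $T$ stages costs about $nk$ queries. Taking $k\approx L^2/\epsilon^2$ and $T\approx\min\{k,J_0/(\delta\epsilon)\}$ gives Theorem 3.4.

## 5 Conclusion and Future Work

For large gain matrices, plants of unrestricted order and a small positive oracle tolerance, we have determined the evaluation complexity of $\mathcal P(J_0,L,L^2/J_0)$ up to logarithms. The dimension enters through $n_u+n_y$. Three cases remain open here: gains with few inputs or outputs, the endpoint $\kappa=0$, and very small $\delta$ when $\rho\gg L^2/J_0$.

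# Supplementary Material

## A Detailed Proofs

### A.1 Proof of Proposition 3.1

Put $\Phi=(e^{\mathrm i\omega}I-A+BKC)^{-1}$ and $\mathsf G=\left[\begin{smallmatrix}Q^{1/2}\\R^{1/2}KC\end{smallmatrix}\right]\Phi$. Then $J$ is the maximum of $\operatorname{Re}(a^*\mathsf Gb)$ over $\omega$ and unit vectors $a,b$. The derivative of $\mathsf G$ in a direction $E$ is
$$\Big(\left[\begin{smallmatrix}0\\R^{1/2}\end{smallmatrix}\right]-\mathsf GB\Big)EC\Phi.$$
So the gradient of $\operatorname{Re}(a^*\mathsf Gb)$ is the real part of a complex matrix of rank at most one. A maximizing function touches $J$ from below, so it has the same gradient as $J$ wherever the latter exists. ∎

### A.2 Proof of Lemma 3.2

We place each atom at its own frequency, using classical peak functions.

**Step 1: finitely many atoms.** By compactness, finitely many atoms approximate $f$ within $\iota/2$ on $\mathbb B_{\bar r}(0)$. Add the atoms $\epsilon_1|K_{ab}|$ for all entries, where $\epsilon_1=\min\{\lambda_1,\iota/(2\bar r)\}$. Their maximum $f_1$ is still within $\iota/2$ of $f$ on that ball. Choose a larger ball $\mathbb B$ that also contains $\{f_1<\gamma\}$.

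**Step 2: one atom.** For complex data $\Theta=(P_{11},P_{12},P_{21},P_{22})$, put
$$\mathcal T(\Theta,K)=P_{11}+P_{12}K(I+P_{22}K)^{-1}P_{21}.$$
Given an atom, let $c=\mathrm iq/(1+\mathrm i\sigma_0)$ and take
$$P_{11}=\frac{\ell_0}{1+\mathrm i\sigma_0},\quad P_{12}=p^{\mathsf T},\quad P_{21}=\frac l{1+\mathrm i\sigma_0}-P_{11}c,\quad P_{22}=cp^{\mathsf T}.$$
Then $\mathcal T=\ell/(1+\mathrm i\sigma)$. Since $c$ is a nonreal multiple of a real vector,
$$\det(I+tP_{22}K)=1+tp^{\mathsf T}Kc\ne0\quad\text{for all real }t,K.\tag{6}$$
Write $\Theta^j$ for the data of atom $j$.

**Step 3: interpolation.** Choose distinct points $\zeta_j$ on the open upper unit semicircle. The function $\log(1-\varsigma\zeta)/\log(1-\varsigma)$ equals $0$ at $\zeta=0$ and $1$ at $\zeta=1$. As $\varsigma\uparrow1$, its values on the closed disk approach $[0,1]$ uniformly, and they tend to zero uniformly away from $\zeta=1$.

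Let $h_1$ be a Taylor truncation of this function with error tending to zero. Let $h_2(\zeta)=\zeta((1+\zeta)/2)^{e}$. Choose the exponent $e$ after $h_1$, so large that $h_2\to0$ uniformly outside a shrinking neighborhood of $1$ on which $h_1\to1$. Define real polynomials
$$P_{ab}(\zeta)=\sum_j\Big(P^j_{ab}\,h_*(\zeta/\zeta_j)+\overline{P^j_{ab}}\,h_*(\zeta/\bar\zeta_j)\Big),$$
with $h_*=h_1$ for $P_{12},P_{22}$ and $h_*=h_2$ for $P_{11},P_{21}$. Adding $\zeta$ times a real Lagrange polynomial that tends to zero, we arrange that $\Theta(\zeta_j)=\Theta^j$ exactly.

On the closed disk, $P_{22}(\zeta)$ approaches the set $\{tP_{22}^j,t\overline{P_{22}^j}:0\le t\le1\}$ uniformly. By (6), $\det(I+P_{22}(\zeta)K)$ is eventually bounded away from zero for $|\zeta|\le1$ and $K\in\mathbb B$.

Along any sequence of points of the circle, every limit point of $\Theta(\zeta)$ has one of two forms. Either $P_{11}=P_{21}=0$, or it is $(tP_{11}^j,P_{12}^j,tP_{21}^j,P_{22}^j)$ or its conjugate, with $|t|\le1$. Hence, uniformly on the circle, $\mathcal T(\Theta(\zeta),\cdot)$ approaches in $C^2(\mathbb B)$ the family
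$$\{t\,\ell_j/(1\pm\mathrm i\sigma_j):t\in\mathbb C,\ |t|\le1\}.\tag{7}$$

**Step 4: the plant.** Read $\zeta$ as the unit delay. With a scalar disturbance $w^0$, consider
$$y=P_{22}(\zeta)u+P_{21}(\zeta)w^0,\qquad \mathsf e=P_{11}(\zeta)w^0-P_{12}(\zeta)u.$$
All four polynomials vanish at zero. Shift registers of past values of $u$ and $w^0$ therefore realize this system with $A$ nilpotent, $y=Cx$ and $\mathsf e=Hx$. Append $n_y$ states with zero dynamics and add them to $y$, so that $C$ has full row rank.

Under $u=-Ky$, the transfer function from $w^0$ to $\mathsf e$ is $\mathcal T$. Also $\det(I-\zeta(A-BKC))=\det(I+P_{22}(\zeta)K)$, so all of $\mathbb B$ is stabilizing.

Let $\Sigma$ be diagonal, with entry $1$ at the state that $w^0$ enters and $\nu>0$ elsewhere. The plant $(\Sigma^{-1}A\Sigma,\Sigma^{-1}B,C\Sigma)$ with $Q=\Sigma(H^{\mathsf T}H+\nu^2I)\Sigma$ and $R=\nu^2I$ has cost
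$$J(K)=\sup_\omega\sigma_{\max}(\mathsf G),\qquad\mathsf G=\begin{bmatrix}H\\\nu I\\\nu KC\end{bmatrix}(e^{\mathrm i\omega}I-A+BKC)^{-1}\Sigma.$$
One entry of $\mathsf G$ is $\mathcal T$. Exact interpolation gives $J\ge f_1$ everywhere, so $\{J<\gamma\}\subset\{f_1<\gamma\}\subset\mathbb B$. As $\nu\to0$, the other entries tend to zero in $C^2(\mathbb B)$, uniformly in $\omega$. Together with (7), this proves (i).

On $\{f_1<\gamma\}$, the functions (7) have first derivatives at most $\lambda_1+\gamma\lambda_2$ and second derivatives at most $2\lambda_2(\lambda_1+\gamma\lambda_2)$ in every unit direction. So each function $\operatorname{Re}(a^*\mathsf Gb)$, with $a,b$ unit vectors, satisfies (ii). Their supremum $J$ then does too.

For $f(K^{\mathsf T})$, use the data $(P_{11},P_{21}^{\mathsf T},P_{12}^{\mathsf T},P_{22}^{\mathsf T})$. ∎

### A.3 Proof of Theorem 3.3

**Lemma A.1.** *Let $\mathbb B_{2\varrho}(K)\subset\mathcal S$, let $0<s\le\varrho$, and let $Z$ be uniform in $\mathbb B_\varrho(K)$. From $O(m)$ queries one can compute $\hat G$ with $\|\hat G\|_F\le L$ and*
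$$\mathbb E\|\hat G-\nabla J(Z)\|_F=O\big(m\sqrt d\,[s(\rho+dL/\varrho)+\kappa/s]\big).$$

*Proof.* Take $m'=O(m)$ independent matrices $\Xi_i$ with $\mathcal N(0,1/m')$ entries. By [16, Theorem 2.3], with probability above $1/2$ we have $\sum_i\langle\Xi_i,G\rangle^2\ge\|G\|_F^2/2$ for all $G$ of rank at most four. With probability at least $1/2$ we have $\sum_i\|\Xi_i\|_F^2\le2d$. So there are unit matrices $U_i$ with
$$\|G\|_F\le2\sqrt d\,\max_i|\langle U_i,G\rangle|\qquad(\operatorname{rank}G\le4).$$

Put $e_i=(J(Z+sU_i)-J(Z))/s-\langle\nabla J(Z),U_i\rangle$. Weak convexity gives $e_i\ge-\rho s/2$. The laws of $Z$ and $Z+tU_i$ are within $dt/(2\varrho)$ in total variation, so $\mathbb Ee_i\le dLs/\varrho$. Thus $\mathbb E|e_i|\le s(\rho+dL/\varrho)$.

Among matrices of rank at most two and norm at most $L$, let $\hat G$ minimize the largest deviation from the measured difference quotients. By Proposition 3.1, $\nabla J(Z)$ is a candidate. The error is therefore at most $4\sqrt d(\max_i|e_i|+2\kappa/s)$. ∎

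Polynomially small $s$ and $\kappa$ make the expected error as small as needed. By Markov's inequality and a union bound, all estimates in a polynomially long run are then accurate with probability $0.95$. Both methods below only accept steps that decrease $J$, so (2) keeps all queries in $\mathcal S$.

**First bound.** Run Algorithm 1 with $2\kappa\le\delta\epsilon/64$ and expected gradient error at most $\epsilon/32$. A move decreases $J$ by at least $\delta\epsilon/32$, so there are at most $32J_0/(\delta\epsilon)$ moves.

Let $J_\varrho$ be the average of $J$ over balls of radius $\varrho$. When the test in step 2 fails, conditionally on the past,
$$\mathbb E\langle\hat G,U\rangle\le\frac2\delta\big(J_\varrho(K)-J_\varrho(K')\big)+\frac\epsilon{32}\le\frac2\delta\Big(\frac{5\delta\epsilon}{64}+2L\varrho\Big)+\frac\epsilon{32}=\frac\epsilon4.$$
The potential $(\|S\|_F^2+16L^4/\epsilon^2)^{1/2}$ thus grows by at most $\epsilon/4+\epsilon/8$ per estimate in expectation. It exceeds $i\epsilon/2$ while the loop continues, and it changes by at most $L$ in a step. Optional stopping shows that the expected number of estimates before the next move or output is $O(L^2/\epsilon^2)$.

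Stop the run at twenty times the resulting bound on the expected total. If all estimates are within $\epsilon/2$, then at the output an average of gradients from $\mathbb B_\delta(K)$ has norm at most $\epsilon$.

**Second bound.** Put $r_j=2^{-j}\epsilon/(320\rho)$, and let $q\ge1$ be least with $r_q\le\delta$. For $0\le j\le q$, put
$$\Delta_j=\frac\epsilon{20}\Big(2^{-j}+\frac1q\Big),\qquad\epsilon_j=\frac\epsilon2+\sum_{i\le j}\Delta_i<\epsilon,\qquad\epsilon_{-1}=\frac\epsilon2.$$

On $\mathbb B_{r_j}(K)$, the subgradient inequality holds up to $2\rho r_j^2\le\Delta_jr_j/8$. Run $O(L^2/\Delta_j^2)$ projected subgradient steps on this ball, using Lemma A.1 with polynomially small $\varrho$. Let $K'$ be the iterate with the least observed cost. The usual analysis gives
$$J(K')\le\min_{\mathbb B_{r_j}(K)}J+\Delta_jr_j/4.$$

Start at level $j=0$. If $\hat J(K')\le\hat J(K)-(\epsilon_j-\Delta_j/2)r_j$, move to $K'$ and repeat. Otherwise go to level $j+1$.

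With $2\kappa\le\Delta_jr_j/4$, a move decreases $J$ by more than $\epsilon_{j-1}r_j$. On leaving level $j$ we have
$$J>J(K)-\epsilon_jr_j\quad\text{on }\mathbb B_{r_j}(K).\tag{8}$$
Level $0$ therefore has $O(\rho J_0/\epsilon^2)$ moves. Two moves at a level $j\ge1$ would contradict (8) for level $j-1$. The total number of estimates is $O((L^2/\epsilon^2)(\rho J_0/\epsilon^2+q^3))$.

By (8) at level $q$, the function $J+\epsilon\|\cdot-K\|_F$ has an interior minimizer on $\mathbb B_{r_q}(K)$. There $J$ has a subgradient of norm at most $\epsilon$, so $K$ is $(\delta,\epsilon)$-stationary. ∎

### A.4 Proof of Lemma 4.1

Put $f=20T+F$, so that $f\ge10T$. After expanding norms and maxima, $f$ is a maximum of functions of two kinds.

*Affine functions $\ell$ whose gradient has rank at most one and norm $O(\Lambda)$.* Use the atoms with numerator $\ell$ and $\sigma=(\ell-\tau)/T$, for $\tau\ge0$. Their supremum is $\ell$ where $\ell\ge0$. Elsewhere it is at most $T\le f$.

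*Functions $20T-\beta+\psi(\eta_t)$ of the top row.* Here $\beta$ is $0$ or some $\beta_s$, and $\psi$ is concave with $12$-Lipschitz derivative. Such a function attains the maximum only where $-10T\le\psi(\eta_t)\le0$.

For each $\tau$ with $-10T\le\psi(\tau)\le0$ we have $|\psi'(\tau)|=O(\sqrt T)$. Put $u=\eta_t-\tau$ and
$$\ell=20T-\beta+\psi(\tau)+\psi'(\tau)u,\qquad\sigma=\lambda u/\sqrt T.$$
At a point where the function attains the maximum, the atom with $\tau=\eta_t$ equals $f$. It remains to show that each atom is at most $f$ everywhere.

The definition of $F$ gives $\psi(\eta_t)-\beta\le F$, $-\beta-10T\le F$ and $\beta\le F+10T$. Hence
$$\ell\le f+6u^2,\qquad\ell\le f+10T+O(\sqrt T|u|),\qquad-\ell\le f-20T+O(\sqrt T|u|).$$
It follows that $|\ell|\le f+O(\min\{u^2,\sqrt T|u|\})$. On the other hand,
$$f\sqrt{1+\sigma^2}\ge f+\tfrac{10}3T\min\{\sigma^2,|\sigma|\}.$$
So a large universal $\lambda$ suffices. Finally, $\lambda/\sqrt T=O(\Lambda/T)$ because $T\le k$. ∎

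### A.5 Proof of Lemma 4.2

In this proof, $O(\cdot)$ hides constants independent of $\theta$, and $o(1)$ tends to zero with $\theta$, uniformly in all other parameters. Recall that $k\ge T\ge D\ge1/(2\theta)$. Write $\mathbb B=\mathbb B_{\delta_0}(K)$. Unprimed quantities are evaluated at $K$, and primed ones at a point of $\mathbb B$.

The *rate* of a function is its one-sided derivative along $E$ at points of $\mathbb B$. A dot denotes the velocity of a coordinate along $E$.

A constituent is *live* if it equals $F$ somewhere on $\mathbb B$. Only live constituents matter. Each constituent varies on $\mathbb B$ by $O(\Lambda\delta_0)=o(D)$. Call a link *tight* if its three functions are live. By (5),
$$G+V_s-2s\le3F\ \text{ for every link},\qquad G+V_s-2s\ge3F-o(D)\ \text{ for tight links}.\tag{9}$$

Since $\chi\le\phi+5$ and $F\ge-T$, we have $V_s\le F+5$ for $s\ge1$, and $V_0\le3F+15$. Together with (9) for the row links, this gives
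$$\Lambda(\mu-r)_++V_0\le3F+15,\qquad\Lambda\max\{\mu,r\}\le6011T.\tag{10}$$

**Step 1: the coordinates $\eta_t$.** Put
$$\omega_t=1+(\eta_t)_+,\qquad t^*=\min_t(t+6\omega_t^2),\qquad I=\{s\le t^*:\eta_s<3\}.$$
Since $\omega_t^2\ge(t^*-t)/6$, we have $|I|\le96$ and $\sum_{t\le t^*}\omega_t^{-2}=O(\log T)$. Set
$$\dot\eta_t=7000\,\big(\Lambda^{-1}+\omega_t^{-1}\mathbb 1_{t\le t^*}\big).$$
Then $\sum_t\dot\eta_t^2=O(\log T)$, and $V,V_0,\dots,V_T$ all have rate at most zero.

Consider a term of index $t$ that is maximal in $V$, or in $V_s$ with $s\ge1$, at a point of $\mathbb B$. If it is steep, its rate is at most $-7000$.

Otherwise its value is at most $-t$. Every earlier term, of index $t_0$, is at least $-t_0-6\omega_{t_0}^2$. Hence $t\le t^*$. A gentle term then has rate at most
$$-7000\,\big(1+2(\eta'_t-1)_+\big)/\omega_t\le-2300.$$
If the term is $\chi(\eta_s)-s$ with $s\notin I$, then $\eta'_s\ge5/2$, and its rate is at most $-7000\cdot4(\eta'_s-1)/\omega_s\le-7000$.

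So $V_s$ has rate at most $-2300$, unless $s\in I$ or $V_s=-10T$ somewhere on $\mathbb B$. If $V$ is live, it exceeds $-10T$ on $\mathbb B$ and has rate at most $-2300$.

**Step 2: the block $X$.** Set
$$\dot X=\sum_{s\in I}p_sv_s^{\mathsf T}-\nu X,\qquad\nu=\frac{1000}{\Lambda\max\{\mu,r\}}.$$
Note that $\nu D\le1000$ and $\nu\Lambda\delta_0=o(1)$. The event $\mathcal G$ and positive homogeneity give
$$\operatorname{rate}(g_s)\le-\mathbb 1_{s\in I}-\nu g_s+o(1),\qquad\operatorname{rate}(\Lambda\|X_i\|)\le193-\nu\Lambda\|X_i\|.\tag{11}$$
Since $g_s\ge-\langle v_s,x_s\rangle\ge-2\Lambda\mu$, every carrier has rate at most $2001$.

We claim that each tight link admits bounds $\operatorname{rate}(G)\le\gamma_1$ and $\operatorname{rate}(V_s)\le\gamma_3$, both of size $O(1)$, with $\gamma_1+\gamma_3\le-1/2$. There are four cases.

- *Row link.* By (9) and (10), $\Lambda\|X_i\|\ge\Lambda\max\{\mu,r\}-o(D)$. By (11), we may take $(\gamma_1,\gamma_3)=(-3,0)$.
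- *Stage link with $V_s=-10T$ somewhere on $\mathbb B$.* By (9), $g_s\ge6T$, so $\nu g_s\ge0.99$ by (10). Take $(-1/2,0)$.
- *Stage link with $s\in I$.* Here $F\ge\phi(\eta_s)-s\ge-s-10$. By (9) and $V_s\le F+5$, we get $g_s\ge-25-o(D)$. Thus $-\nu g_s\le o(1)$. Take $(-1/2,0)$.
- *Any other stage link.* By Step 1, take $(2001,-2300)$.

**Step 3: the ports.** Choose the remaining velocities by the first applicable line of this table.

| State of the link | $\dot\alpha$ | $\dot\beta_s$ |
|---|---|---|
| $P_3$ not live | $-2002$ | $-2003$ |
| $P_1$ not live | $2$ | $1$ |
| $P_2$ not live | $-2002$ | $1$ |
| tight row link | $2$ | $1$ |
| tight stage link | $-\gamma_1-\frac16$ | $\gamma_3+\frac16$ |

All row links share $P_3$, so they agree on $\dot\beta_0$. In each line, every live function of the link has rate at most $-1/6$.

If a guard is live, then $\beta_s\ge2.5T$. Since $V_s\le F+T$ for all $s\ge0$, the function $P_3$ is then not live. So the guard has rate $-2003$.

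The vectors $a_t,b_s$ are orthonormal, so these velocities are realized by
$$\dot z=\sum_t\dot\eta_ta_t+\frac1\Lambda\sum_s\dot\beta_sb_s,\qquad\dot Y=\frac1\Lambda\Big(\sum_s\dot\alpha_sp_sb_s^{\mathsf T}+\sum_i\dot\alpha_{0i}e_ib_0^{\mathsf T}\Big).$$
The top row of the resulting direction has norm $O(\sqrt{\log T})$. Every other row has norm $O(1/\Lambda)$, because the entries of $p_s$ are $\pm1/\Lambda$ and $T\le k$.

**Step 4: the wall.** Let $\nu_0=c_1\sqrt{\log T}/M_0$, with $c_1$ a large constant. Subtract from the direction $\nu_0$ times the top row of $K$, and $\nu_0/\Lambda$ times each other row. Since $W\le F\le2000T$, we have $M\le2M_0$. The final direction $E$ therefore has norm $O(\sqrt{\log T})$.

Wherever $W=F$ on $\mathbb B$, a longest row has norm at least $M_0/2+1$. For large $c_1$, the correction outweighs that row's earlier velocity, and $W$ has rate at most $-1$.

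It remains to bound the effect on the other constituents. The guards and the functions $P_3$ give $|\beta_s|=O(T)$. A maximal term $\psi(\eta_t)$ of $V$ or $V_s$ has value $O(T)$, and so $|\psi'(\eta_t')\eta_t|=O(T+\Lambda)$. The correction of the top row thus adds $O(\nu_0k)$ to any rate.

By (10), $\|X\|_F\le\Lambda\mu=O(T)$, so $|G|=O(\Lambda T)$. The inequalities $P_1,P_2\le F$ then give $|\alpha|=O(\Lambda T)$. The correction of the other rows thus adds $O(\nu_0T)$.

Since $\nu_0k=O(1/\sqrt{\log k})=o(1)$, the rate of $F$ is at most $-1/6+o(1)\le-1/7$. ∎

### A.6 Proof of Lemma 4.3

Suppose first that $M>2M_0$. Then $W\ge5\Lambda M$. The functions $V$, $V_s$ and $|\beta_s|$ are at most $\Lambda M$. By (b) and (c), every deleted or modified constituent is at most $2\Lambda M$, both before and after modification. Hence $F=F_t\ge W>0$.

Now let $M\le2M_0$, so that the numbers in (b) are at most $1/4$. Then $\chi(\eta_s)=0$ for $s\ge t$, and replacing it by zero changes nothing.

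By (a), $g_t\ge0$. Applying (5) to stage $t$ and to the row links gives
$$F_t\ge-t+\tfrac13\Lambda(\mu-r)_+.$$

The terms deleted from $V$ are at most $-t-2$, so $V\le F_t$. For $s>t$, it follows that $V_s\le F_t-1$, and so $P_3\le F_t$. Also $P_2\le\frac12-s\le F_t$, and the guard is at most $\frac14-4T\le F_t$.

Finally, $\theta hr=1/2$ and $\theta h\le\Lambda/3$, so (c) gives
$$P_1\le\tfrac12+\theta h\mu-s\le-t+\tfrac13\Lambda(\mu-r)_+\le F_t.$$
Thus nothing that was deleted exceeds $F_t$. ∎

### A.7 Proof of Lemma 4.4

We may assume that the algorithm is deterministic. Rescale so that $\xi=(\xi_1,\dots,\xi_k)$ is standard Gaussian and $v=(nk)^{-1/2}\sum_j\xi_j$.

**The posterior.** Fix $\mathbf j\in\{1,\dots,k\}^N$. In the *forced run*, query $x^i$ receives the answer $(j_i,\langle\xi_{j_i},x^i\rangle)$, whether or not $j_i$ is the minimizer.

These are adaptive linear measurements. Given the answers, $\xi$ equals its projection $\Pi_{\mathbf j}$ on the measured subspace plus a standard Gaussian on the orthogonal complement, and the blocks $\xi_j$ are independent. Each measurement adds to $\|\Pi_{\mathbf j}\|^2$ either zero or a fresh $\chi^2_1$ variable. So $\mathbb Ee^{\|\Pi_{\mathbf j}\|^2/4}\le2^{N/2}$, and
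$$\mathbb E\max_{\mathbf j}\|\Pi_{\mathbf j}\|^2\le4\log(k^N2^{N/2})\le6N\log k.$$

The true run has indices $\mathbf j$ exactly when each forced index is the first minimizer. Given the forced answers, this event is a product of convex sets, one for each block. Let $\pi_{\mathbf j}$ be its conditional probability. The true posterior is the above Gaussian conditioned on this product. In particular, the blocks remain independent.

**The posterior mean.** Conditioning a standard Gaussian on an event of probability $\pi$ shifts its mean by a vector $u$ with $\|u\|^2\le2\log(1/\pi)$. Indeed, Jensen's inequality gives $e^{\|u\|^2}\le e^{\|u\|^2/2}/\pi$.

The function $\pi\log(1/\pi)$ is concave and $\sum_{\mathbf j}\mathbb E\pi_{\mathbf j}=1$. So in the true run,
$$\mathbb E\log(1/\pi)=\sum_{\mathbf j}\mathbb E[\pi_{\mathbf j}\log(1/\pi_{\mathbf j})]\le N\log k.$$
The shift is orthogonal to $\Pi_{\mathbf j}$. The posterior means $\bar\xi_j$ therefore satisfy $\sum_j\mathbb E\|\bar\xi_j\|^2\le8N\log k$.

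For $j\ne j'$, posterior independence gives $\mathbb E\langle\bar\xi_j,\bar\xi_{j'}\rangle=\mathbb E\langle\xi_j,\xi_{j'}\rangle=0$. Let $\bar v_i$ be the posterior mean of $v$ after $i$ answers. Then
$$\mathbb E\|\bar v_N\|^2\le\frac{8N\log k}{nk}.$$
By Doob's inequality, $\max_i\|\bar v_i\|\le\theta/2$ except with probability $32N\log k/(\theta^2nk)$.

**Fluctuations.** A standard Gaussian conditioned on a convex set of positive measure is the image of a standard Gaussian under a $1$-Lipschitz map [17]. Apply this to the posterior before each query $x^{i+1}$. Gaussian concentration gives
$$\Pr\big(\langle v-\bar v_i,x^{i+1}\rangle>\theta\|x^{i+1}\|/2\big)\le e^{-\theta^2n/8}.$$
A union bound finishes the proof. ∎

### A.8 Proof of Theorem 3.4

By the last sentence of Lemma 3.2, we may assume $n_u\le n_y$. Fix $\theta$ as in Lemma 4.2.

**Parameters.** For a small universal $c_2$, take
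$$k=\Big\lfloor\frac{c_2(L/\epsilon)^2}{\log(L/\epsilon)}\Big\rfloor,\quad n=\Big\lfloor\frac{n_y}2\Big\rfloor,\quad h=\min\{\Lambda,4\sqrt{\log m}\},\quad T=\min\Big\{k,\Big\lfloor\frac{J_0\Lambda\delta_0}{L\delta}\Big\rfloor\Big\}.$$
For small $c$, the hypotheses give $k+1\le n_u$ and $D\le T\le k$. They also make $n/(k^3M_0^2\log m)$ larger than any prescribed constant. Standard Gaussian tail bounds then give $\Pr(\mathcal G)\ge0.99$.

Put $N_1=\lfloor\theta^2nk/(6400\log k)\rfloor$. By (4), $N+1\le TN_1/2$.

Let $K^\flat$ be the upper left $(k+1)\times2n$ block of $K$. For a small universal $c_3\le1/2$, chosen before $c_2$, define
$$f(K)=\frac{J_0}{40T}\big(20T+F(bK^\flat)\big),\qquad b=\frac{c_3LT}{J_0\Lambda}.$$
Then $f(0)=J_0/2$ and $2b\delta\le\delta_0$. We first run the algorithm on exact values of $f$, and treat its output as query $N+1$. Each query $K$ is read as the query $bK^\flat$ to $F$.

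**A simulated run.** Keep a counter $t$, initially $1$. At each query, increase $t$ as long as condition (a) fails for $t$. Stop if $t>T$. Otherwise answer using $F_t$.

Call stage $t$ *short* if the counter passes it within the first $N_1$ queries tested against it. Condition on all randomness except $\xi_{t\cdot}$. The run is then fixed until the counter reaches $t$. From then until the counter passes $t$, the vectors $x_t$ form a strategy as in Lemma 4.4. So stage $t$ is short with probability at most $0.01$.

A stage that is passed and is not short uses at least $N_1$ answered queries. Passing all stages therefore requires at least $T/2$ short ones. By Markov's inequality, this has probability at most $0.02$.

**The simulation is accurate.** Fix a query number and a value $t$. Consider the event that this query is answered with counter $t$. This event, and the query on it, are independent of $(a_s)_{s\ge t}$ and $(b_s,p_s,\xi_{s\cdot})_{s>t}$.

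We have $\|z\|\le M$ and $\|Y^{\mathsf T}p_s\|,\|x_s\|\le\Lambda M$. By spherical and Gaussian tail bounds, each inequality in (b) fails with probability at most
$$2\exp\Big(-\frac{\lfloor n/(2T+1)\rfloor}{128k^2M_0^2}\Big)\le2m^{-4}.$$

Condition (c) is automatic if $h=\Lambda$ or $X=0$. Otherwise, Rademacher sums are sub-Gaussian, and Jensen's inequality over the columns of $X$ gives
$$\mathbb E\exp\big(k\|x_s\|^2/(4\|X\|_F^2)\big)\le\sqrt2.$$
Since $\|X\|_F^2\le k\mu^2$, each inequality in (c) fails with probability at most $\sqrt2e^{-h^2/4}\le2m^{-4}$.

There are at most $(N+1)T^2(k+4)\le m^3$ inequalities in total. With probability at least $0.99$, every answered query is therefore typical for its counter. By Lemma 4.3 and induction, the simulated answers then equal the true ones.

So with probability at least $0.96$, the event $\mathcal G$ holds and the output $\hat K$ satisfies
$$F(b\hat K^\flat)\ge-T.\tag{12}$$
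Fix data in $\mathcal G$ for which (12) has probability at least $0.96$ over the algorithm's randomness. Choose $\bar r$ so that, with probability at least $0.99$, all queries and the output lie in $\mathbb B_{\bar r-2\delta}(0)$.

**The plant.** By Lemma 4.1, $f$ is a supremum of $(O(c_3L),O(c_3L/J_0))$-atoms. Apply Lemma 3.2 with
$$\gamma=100J_0,\qquad\iota=\min\{\kappa,J_0/2,\epsilon\tau/8\},\qquad\text{where }\tau=\min\{\delta,\epsilon J_0/L^2\}.$$
For small $c_3$, the resulting plant lies in $\mathcal P(J_0,L,L^2/J_0)\subset\mathcal P(J_0,L,\rho)$ with $K^0=0$.

Let $\hat J=f$ on $\mathbb B_{\bar r}(0)$ and $\hat J=J$ elsewhere. This is a $\kappa$-oracle. With probability at least $0.95$, the run on $\hat J$ equals the run on $f$, stays in $\mathbb B_{\bar r-2\delta}(0)$, and satisfies (12).

**The output fails.** Consider such a run, and suppose $J(\hat K)\le50J_0$. Then $F(b\hat K^\flat)\le2000T$, so Lemma 4.2 applies. It gives a unit direction $E$ along which $f$ decreases throughout $\mathbb B_{2\delta}(\hat K)$ at speed
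$$\Omega\Big(\frac{J_0b}{T\sqrt{\log T}}\Big)=\Omega\Big(\frac{c_3L}{\sqrt{k\log k}}\Big).$$
For small $c_2$, this speed is at least $2\epsilon$.

Let $K'\in\mathbb B_\delta(\hat K)$ and $H\in\partial J(K')$. By (2) and weak convexity,
$$\langle H,E\rangle\le\frac{J(K'+\tau E)-J(K')}\tau+\frac{L^2\tau}{2J_0}\le-2\epsilon+\frac{2\iota}\tau+\frac\epsilon2\le-\frac54\epsilon.$$
The same bound holds for every convex combination of such subgradients. So $\hat K$ is not $(\delta,\epsilon)$-stationary, and the algorithm fails with probability at least $0.95$. ∎
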